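# CONSENSUS OF NETWORKED AGENTS WITH NOISY MEASUREMENTS: EXACT CONDITIONS FOR INDIVIDUAL STEP SIZES OF BOUNDED VARIATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies stochastic approximation for consensus when every agent chooses its own step size. The noises are independent, with variances bounded above and away from zero. The digraph may be unbalanced and may switch at random, independently of the noises, under a joint connectivity condition. The step sizes are deterministic and of bounded variation up to a square summable error; this class contains all monotone and all square summable sequences. We prove that mean square consensus holds if and only if all step sizes vanish, the noise-free iteration reaches consensus, and the *pointwise minimum* of the step sizes of the root agents is square summable. No individual step size has to be square summable. On a fixed connected undirected graph, the noise-free condition says that at most one agent has a summable step size. For i.i.d. noises we also characterize strong consensus, provided that connectivity is uniform or the step sizes are $O(1/\log t)$. A two-agent example shows that the variation assumption cannot be dropped.

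**Key words.** multiagent systems, consensus problems, measurement noise, stochastic approximation, multiple time scales, mean square convergence, almost sure convergence

**AMS subject classifications.** 93E03, 93E15, 62L20, 60F15

## 1. Introduction.

Repeated local averaging is a basic way for a group of agents to agree on a value. If the exchanged states are corrupted by additive noise, averaging with constant weights makes the whole group drift like a random walk. The usual remedy is to give the observations a weight that decreases with time.

Huang and Manton [12, Theorem 26] proved that this remedy yields mean square consensus on every connected undirected graph when the agents share a step size with $\sum a_t=\infty$ and $\sum a_t^2<\infty$. Later work has mainly enlarged the class of networks. Digraphs with a spanning tree are treated in [11], random link failures in [10, 13], and balanced switching digraphs in [15]. Chen, Wang, Chen, and Yin [4] found the critical growth of the connectivity intervals for balanced digraphs. The closest general result is due to Huang [9]: when the injected noise has finite total variance, mean square consensus is equivalent to ergodicity of the backward products of the averaging matrices. That paper also covers unbalanced switching, delays, and asynchronous updates.

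Less is known when the agents do not share a step size. Cheng, Wang, Ren, Hou, and Tan [5] allow individual gains of the same order in leader following, where square summability is not needed. Gąsieniec, Kuszner, Spirakis, and Stachowiak [8] use local counters, which give square summable and asymptotically equal gains. Classical two-time-scale stochastic approximation [3] allows different orders but takes both step sizes to be square summable. To our knowledge, the existing theorems for averaging with persistent noise and no leader require square summability from every agent that influences the limit.

In this paper we determine what is actually required. Let agent $i$ use a deterministic step size $a_t^i$ that is of bounded variation up to a square summable error. For the graphs and noises of [12, Theorem 26], with variances bounded away from zero, mean square consensus holds if and only if

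- $a_t^i\to0$ for every $i$;
- $\sum_t a_t^i=\infty$ for all $i$ with at most one exception;
- $\sum_t\min_i(a_t^i)^2<\infty$.

Sufficiency needs no lower bound on the variances and contains [12, Theorem 26]. One cautious agent therefore stops the drift of the whole network, and the agents may take turns in this role.

We prove the criterion for randomly switching, unbalanced digraphs that are independent of the noises and jointly connected from a fixed set of roots. The minimum is then taken over the roots, and the second condition is replaced by ergodicity, as in [9]. If connectivity is uniform or the step sizes are $O(1/\log t)$, strong consensus requires exactly one further condition, which concerns each agent separately. For power-law step sizes on jointly strongly connected digraphs we make all conditions explicit and, when at most one exponent is 1 or larger, find the exact order of the error.

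The quadratic Lyapunov function and the direction of invariance used in [12] are not available at this generality. We instead use a logarithmic potential to obtain a contraction estimate that is uniform in the ratios of the step sizes. We then divide time into intervals on which the network is a small perturbation of a leader following system, with the slowest root as the leader.

Section 2 gives the model, and section 3 examines two agents. Section 4 derives the uniform estimates, which lead to the consensus theorems of section 5. Explicit conditions and rates appear in section 6, and section 7 discusses what remains open.

## 2. Formulation of the problem with individual step sizes.

Let $\mathcal N=\{1,\dots,n\}$, $n\ge2$. At time $t\ge 0$, agent $i$ has state $x_t^i\in\mathbb R$ and gives a possibly random weight $g_t^{ik}\ge0$ to agent $k\ne i$. If $g_t^{ik}>0$, then $(k,i)$ is an edge of the digraph $G_t$, agent $k$ is a neighbor of $i$, and $i$ observes $y_t^{ik}=x_t^k+w_t^{ik}$. The update is

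$$x_{t+1}^i=x_t^i+a_t^i\sum_{k\ne i}g_t^{ik}(y_t^{ik}-x_t^i),\tag{1}$$

with deterministic $a_t^i\in[0,1]$. The algorithm of [12] has fixed neighbor sets $\mathcal N_i$, weights $1/|\mathcal N_i|$, and a common step size.

We write $|\cdot|$ for the maximum norm, the induced matrix norm, and cardinality, and $\|\cdot\|_q$ for the $L^q$ norm. Let $\mathcal G_t$ be generated by the weights before time $t$, and $\mathcal G$ by all the weights.

**(A1)** The noises $w_t^{ik}$ are mutually independent and independent of $\mathcal G$, with mean zero and variance at most $Q$.

The noises are called *nondegenerate* if all variances are at least some $Q_0>0$.

**(A2)** There are $\kappa,\rho\in(0,1]$, an integer $B\ge1$, and a fixed nonempty set $\mathcal R\subset\mathcal N$ of roots such that, for all $t$,

(i) $g_t^{ik}\in\{0\}\cup[\kappa,1]$ and $\sum_kg_t^{ik}\le1$;

(ii) $G_t$ has no edge from $\mathcal N\setminus\mathcal R$ to $\mathcal R$;

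(iii) $P([t,t+B)\text{ is connected}\mid\mathcal G_t)\ge\rho$.

Here an interval $[t,t+B)$ is called a *window*. It is *connected* if the union of $G_t,\dots,G_{t+B-1}$ contains a path from each root to every other node.

The case $\rho=1$, which we call uniform connectivity, includes every fixed digraph with a spanning tree. The case $\rho<1$ allows i.i.d. and irreducible finite-state Markovian link failures. If $\mathcal R=\{r\}$, then $r$ is a leader without neighbors, and we set $a_t^r\equiv0$.

**(A3)** The vector $a_t=(a_t^i)_{i\in\mathcal N}$ has the form $a_t=\hat a_t+e_t$, where $\sum_t|\hat a_{t+1}-\hat a_t|<\infty$ and $\sum_t|e_t|^2<\infty$.

Under (A3), $a_\infty=\lim a_t$ exists. No relation between the step sizes of different agents is assumed.

Let $L_t$ have diagonal entries $\sum_kg_t^{ik}$ and off-diagonal entries $-g_t^{ik}$, so that $|L_t|\le2$. Put $D_t=\operatorname{diag}(a_t)$ and $v_t^i=\sum_kg_t^{ik}w_t^{ik}$. The matrices $P_t=I-D_tL_t$ and $\Phi(t,s)=P_{t-1}\cdots P_s$, with $\Phi(s,s)=I$, are stochastic. By (1),

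$$x_t=\Phi(t,s)x_s+N(t,s),\qquad N(t,s)=\sum_{u=s}^{t-1}\Phi(t,u+1)D_uv_u.\tag{2}$$

With $f_{ij}(t,u)=\Phi_{ij}(t,u+1)a_u^j$ and $\sigma_u^j=E[(v_u^j)^2\mid\mathcal G]$, we have

$$E[|N^i(t,s)|^2\mid\mathcal G]=\sum_{u=s}^{t-1}\sum_jf_{ij}(t,u)^2\sigma_u^j.\tag{3}$$

Always $\sigma_u^j\le Q$. For nondegenerate noises, $\sigma_u^j\ge\kappa^2Q_0$ whenever $j$ has a neighbor at time $u$.

Set $m_t=\min_{i\in\mathcal R}a_t^i$. We shall study the following conditions.

**(C1)** $a_t\to0$.

**(C2)** $\sum_tm_t^2<\infty$.

**(C3)** For every $s$, $\Phi(t,s)$ converges a.s., as $t\to\infty$, to a matrix with identical rows.

**Example 1.** *Take a connected undirected graph with the weights of* [12], *and assume* (A1). *The following assertions follow from Theorem* 10 *and Proposition* 14.

(a) *If one agent uses $1/(t+1)$ and the others use $1/\log(t+3)$, mean square consensus holds.*

(b) *Let $T_0=0$ and $T_{l+1}=T_l+(T_l+1)^2$. On $[T_l,T_{l+1})$, let the agent $i\equiv l\pmod n$ use $1/(t+1)$ and the others use $1/(T_l+1)$. All step sizes are nonincreasing and none is square summable, yet mean square consensus holds.*

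(c) *If one agent uses $1/(t+1)$ and the others keep the constant $1/2$, the first converges in mean square and all states stay bounded in $L^2$.*

An *initial condition* consists of a starting time and a square integrable state independent of the noises and weights.

**Definition 2** (mean square consensus). *Mean square consensus holds if, for every initial condition, $E|x_t-x^*1_n|^2\to0$ for some random variable $x^*$.*

**Definition 3** (strong consensus). *Strong consensus holds if, for every initial condition, $x_t\to x^*1_n$ a.s. for some random variable $x^*$.*

The letters $C$ and $c$ denote positive constants that may change from line to line and never depend on time. In sections 4 and 5.1 they depend only on $n,\kappa,B,\rho,Q$, and a bound $\bar a<1$ for the step sizes.

## 3. A two-agent model.

Let $n=2$ and $g_t^{12}=g_t^{21}=1$. For constant step sizes $a$ and $b$, the weighted mean $(bx_t^1+ax_t^2)/(a+b)$ has increments

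$$\frac{ab}{a+b}(w_t^{12}+w_t^{21}).$$

The coefficient lies between $\frac12\min\{a,b\}$ and $\min\{a,b\}$, which suggests (C2). When the ratio of the step sizes changes, however, a temporary fluctuation of the faster agent can become permanent. Assumption (A3) limits this effect, and it cannot be omitted.

**Proposition 4.** *In the two-agent model with nondegenerate noises satisfying* (A1), *there are step sizes satisfying* (C1)–(C3) *and $\sum_t|a_{t+1}-a_t|^p<\infty$ for all $p>1$, such that $E|x_t^i|^2\to\infty$ for $i=1,2$.*

*Proof.* Use rounds $l=2,3,\dots$. Round $l$ consists of $l$ steps with $a_t=(0,l^{-1})$, followed by $l^2$ steps with $a_t=(l^{-2},0)$. Conditions (C1), (C2), and the bound on the increments are immediate. Condition (C3) follows from $\prod_{t\geq s}(1-a_t^1-a_t^2)=0$.

Both entries in the second column of the transition matrix of the second phase are at least $1/2$. Also $(1-1/l)^l\ge1/4$. Hence $f_{i2}(t,u)\ge1/(8l)$ if $u$ is in the first phase of round $l$ and $t$ is after that round. Each completed round thus contributes at least $Q_0/(64l)$ to (3). ∎

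## 4. Estimates uniform in the ratios of the step sizes.

Assume (A2). For $F\subset\mathcal N$, let $\Phi^F(t,s)$ be the product of the principal submatrices of $P_{t-1},\dots,P_s$ indexed by $F$. We first show that a set which omits a root forgets its initial state on the time scale of its slowest member.

**Lemma 5.** *There are $\delta\in(0,1)$ and $H>0$, depending only on $n,\kappa,B,\rho,\bar a$, with the following property. Let $F\neq\emptyset$ and $\mathcal R\not\subset F$. Let $[s,t)$ consist of consecutive windows $W_1,\dots,W_M$, and let each $j\in F$ use a constant step size $b_l^j\in(0,\bar a]$ on $W_l$. Let $\beta_l>0$ be such that, for each $j\in F$, $\omega_l^j=\beta_l/b_l^j$ is at most $1$ and monotone in $l$. If $\sum_l\beta_l\ge H$ and*

$$\sum_{l:\,W_l\text{ connected}}\beta_l\ge\frac\rho2\sum_l\beta_l,\tag{4}$$

*then $|\Phi^F(t,s)|\le1-\delta/2$.*

*Proof.* Choose $\delta$ so small that $Z=\kappa(1-\bar a)^B\delta^{-1/n}$ satisfies

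$$(\rho/2)\log(1+Z)-nB/(1-\bar a)\ge1,$$

and put $H=1+4n\log(1/\delta)$.

Hold $y_u^j=1$ for $j\notin F$. For $j\in F$, set $y_s^j=\delta^2$ and $y_{u+1}^j=(P_uy_u)^j$. All entries stay in $[\delta^2,1]$, and their minimum is nondecreasing in $u$. On $F$,

$$1-y_t=(1-\delta^2)\Phi^F(t,s)1.$$

So $\min_jy_t^j\ge\delta$ implies $|\Phi^F(t,s)|\le1/(1+\delta)\le1-\delta/2$. Suppose, to the contrary, that $\min_jy_u^j<\delta$ for all $u\in[s,t]$.

Let $Y_l=y_{s+(l-1)B}$. For $j\in F$, $k\ne j$, and $u\in W_l$,

$$y_{u+1}^j\ge(1-b_l^j)y_u^j+b_l^jg_u^{jk}y_u^k.\tag{5}$$

In particular, $Y_{l+1}^j\ge(1-b_l^j)^BY_l^j$.

If $W_l$ is connected, its union graph has a path of fewer than $n$ edges from a root outside $F$ to a node where $Y_l<\delta$. Some edge $(k,j)$ of this path satisfies $Y_l^k\ge\delta^{-1/n}Y_l^j$, which forces $j\in F$. When this edge is present, $y_u^k\ge(1-\bar a)^BY_l^k$. For this $j$, (5) gives the stronger bound

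$$Y_{l+1}^j\ge(1-b_l^j)^B(1+b_l^jZ)Y_l^j.$$

For $b\in[0,\bar a]$ we have $\log(1-b)\ge-b/(1-\bar a)$ and $\log(1+bZ)\ge b\log(1+Z)$. Together with (4) and the choice of $\delta$, these yield

$$\sum_{j\in F}\sum_{l=1}^M\omega_l^j(\log Y_{l+1}^j-\log Y_l^j)\ge\sum_l\beta_l\ge H.$$

On the other hand, $\log Y_l^j\in[-2\log(1/\delta),0]$, and $\omega_l^j\in(0,1]$ has total variation at most 1. Summation by parts bounds each inner sum by $4\log(1/\delta)$. This contradicts the choice of $H$. ∎

*Remark.* For deterministic $\beta_l\ge0$, the event (4) has probability at least $\rho/2$ given $\mathcal G_s$, because the weighted fraction of connected windows lies in $[0,1]$ and has conditional mean at least $\rho$. For equal $\beta_l$, the Azuma–Hoeffding inequality also gives

$$P(\text{(4) fails})\le e^{-\rho^2M/8}.\tag{6}$$

Now fix $b\in[0,\bar a]^n$ with $b^r=0$ for some $r\in\mathcal R$. Write $\Psi$ for $\Phi$ when $a_t\equiv b$, and put $F_j=\{k:b^k\ge b^j\}$.

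**Lemma 6.** *If $b^j>0$, then*

$$E|\Psi^{F_j}(t,s)|\le Ce^{-cb^j(t-s)}.\tag{7}$$

*Moreover, for all $i,j$,*

$$\|b^j\Psi_{ij}(t,s)\|_4\le CK_{b^i\wedge b^j}(t-s),\qquad K_\beta(\tau)=\sum_{k:\,b^k\le\beta}b^ke^{-cb^k\tau}.\tag{8}$$

*Proof.* Apply Lemma 5 to $F=F_j$ with $\beta_l=b^j$ and $M=\lceil H/b^j\rceil$. Each block of $MB\le(H+1)B/b^j$ steps contracts by $1-\delta/2$ with conditional probability at least $\rho/2$, and no block expands. Successive conditioning proves (7). Since $|\Psi^F|\le1$, a bound of the same form holds in each $L^q$, $q<\infty$.

Fix $i,t$ and let $p_s$ be row $i$ of $\Psi(t,s)$. Then $p_u=p_{u+1}(I-\operatorname{diag}(b)L_u)$. In this step, the mass moved into $F$ from its complement is at most $\sum_{k\notin F}b^kp_{u+1}^k$. Iterating the recursion for the restriction of $p_u$ to $F$ gives

$$b^jp_s^j\le 1_{\{i\in F\}}b^j|\Psi^F(t,s)|+\sum_{u=s}^{t-1}\ \sum_{k:\,b^k<b^j}(b^kp_{u+1}^k)\,b^j|\Psi^F(u,s)|.\tag{9}$$

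We prove (8) in every $L^q$, with constants depending on $q$, by induction in increasing order of $b^j$. The case $b^j=0$ is trivial. The first term in (9) is covered by (7). For the second, use Hölder's inequality, the induction hypothesis and (7) in $L^{2q}$, and

$$\sum_{u=s}^{t-1}\beta'e^{-c\beta'(t-u-1)}\,\beta e^{-c\beta(u-s)}\le C\beta'e^{-c\beta'(t-s)/2},\qquad0\le\beta'\le\beta\le1.$$

This last bound holds because $\beta'(t-u-1)+\beta(u-s)\ge\frac12\beta'(t-s-1)+\frac12\beta(u-s)$. There are at most $n$ induction steps, so the constants do not depend on $b$. ∎

The kernel $K_\beta$ is nondecreasing in $\beta$ and satisfies

$$K_\beta(\tau)\le C\min\{\beta,1/\tau\},\qquad\sum_{\tau\ge0}K_\beta(\tau)\le C,\qquad\sum_{\tau\ge0}K_\beta(\tau)^2\le C\beta.\tag{10}$$

## 5. Consensus seeking on switching digraphs.

### 5.1. Freezing the step sizes.

In this subsection assume (A1)–(A3), (C2), and $|a_\infty|<\bar a<1$. Fix $T$ such that $|a_t|\le\bar a$ for $t\ge T$. The sequence

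$$\mu_t=m_t^2+|e_t|^2+|\hat a_{t+1}-\hat a_t|+(t+1)^{-2}$$

is summable. Write $\theta_T=\sum_{t\ge T}\mu_t$.

Let $t_0=T$, and let $t_{l+1}$ be the least $t>t_l$ with $(t-t_l)\sum_{s=t_l}^{t-1}\mu_s\ge1$. The last term of $\mu_t$ ensures $t_{l+1}\le3t_l+2$. Put

$$I_l=[t_l,t_{l+1}),\qquad \nu_l=\sum_{s\in I_l}\mu_s,\qquad \nu_l'=\nu_l-\mu_{t_{l+1}-1}.$$

By construction,

$$1/|I_l|\le\nu_l,\qquad(|I_l|-1)\nu_l'<1,\qquad|I_l|\nu_l'\le2.\tag{11}$$

Let $s_l$ minimize $\mu_s$ on $I_l$. Obtain $b_l$ from $a_{s_l}$ by replacing a smallest entry among the roots by zero. For $s\in I_l$, put $\varepsilon_s=|a_s-b_l|\le1$.

**Lemma 7.** *We have*

$$\sum_{s\in I_l}\varepsilon_s\le5,\qquad\sum_{s\in I_l}\varepsilon_s^2\le22\nu_l,\qquad|b_{l+1}-b_l|\le3(\nu_l+\nu_{l+1}),\qquad|b_l-a_\infty|\le3\theta_T.$$

*Proof.* Since $\mu_{s_l}\le\nu_l/|I_l|\le\nu_l^2$,

$$|b_l-\hat a_{s_l}|\le m_{s_l}+|e_{s_l}|\le2\sqrt{\mu_{s_l}}\le2\nu_l.\tag{12}$$

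Adding the variation of $\hat a$ gives the last two assertions. The variation of $\hat a$ within $I_l$ is at most $\nu_l'$, so $\varepsilon_s\le3\sqrt{\mu_s}+\nu_l'$. By (11),

$$\sum_{s\in I_l}\varepsilon_s^2\le18\nu_l+2|I_l|(\nu_l')^2\le22\nu_l.$$

Finally, bound the last $\varepsilon_s$ by 1. By the Cauchy–Schwarz inequality, the others sum to at most $3\sqrt{(|I_l|-1)\nu_l'}+(|I_l|-1)\nu_l'\le4$. ∎

**Lemma 8.** *For $t_l\le t\le t_{l+1}$ and all $i,j$,*

$$\sum_{s=t_l}^{t-1}\|f_{ij}(t,s)\|_4\le C,\qquad\sum_{s=t_l}^{t-1}\|f_{ij}(t,s)\|_4^2\le C(b_l^i+\nu_l),\tag{13}$$

$$b_l^j\|\Phi_{ij}(t,t_l)\|_4^2\le C\big(\min\{b_l^i,1/(t-t_l)\}+\nu_l\big).\tag{14}$$

*Proof.* Take $b=b_l$ in Lemma 6. For $t_l\le s\le t$, telescoping gives

$$\Phi(t,s)=\Psi(t,s)+\sum_{u=s}^{t-1}\Phi(t,u+1)\operatorname{diag}(b-a_u)L_u\Psi(u,s).\tag{15}$$

The matrix multiplying $\Psi(u,s)$ has norm at most $2\varepsilon_u$. Hence (8) implies

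$$\|b^j\Phi_{ij}(t,s)\|_4\le CK_{b^i\wedge b^j}(t-s)+C\sum_{u=s}^{t-1}\varepsilon_uK_{b^j}(u-s).\tag{16}$$

Since $f_{ij}(t,s)\le b^j\Phi_{ij}(t,s+1)+\varepsilon_s$, the bounds (13) follow from (10), Lemma 7, and Young's convolution inequality in $\ell^1$ and $\ell^2$.

For (14), assume $b^j>0$ and take $s=t_l$ in (16). The square of the first term on the right is at most $Cb^j\min\{b^i,1/(t-t_l)\}$. By the Cauchy–Schwarz inequality, the square of the second is at most $Cb^j\nu_l$. Now divide by $b^j$. ∎

Define

$$\eta_l=N(t_{l+1},t_l),\qquad\zeta_l=\Phi(t_{l+2},t_{l+1})\eta_l.$$

Thus $\eta_l$ is the noise accumulated during $I_l$, and $\zeta_l$ is what remains of it one interval later. The variances of the $\eta_l$ need not be summable, but those of the $\zeta_l$ are.

**Lemma 9.** *We have $E|\zeta_l|^2\le C(\nu_l+\nu_{l+1})$ and*

$$\sup_{t\ge T}E|N^i(t,T)|^2\le C(a_\infty^i+\theta_T).\tag{17}$$

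*Proof.* By (3) and (13),

$$\big\|E[|N^j(t,t_l)|^2\mid\mathcal G]\big\|_2\le C(b_l^j+\nu_l),\qquad t_l\le t\le t_{l+1}.\tag{18}$$

Let $t_{l+1}\le t\le t_{l+2}$. Condition on $\mathcal G$ and apply the Cauchy–Schwarz inequality and (18). Then replace $b_l$ by $b_{l+1}$ using Lemma 7, and apply (14). This gives

$$\begin{aligned}E|(\Phi(t,t_{l+1})\eta_l)^i|^2&\le C\sum_j\|\Phi_{ij}(t,t_{l+1})\|_4^2(b_l^j+\nu_l)\\&\le C\big(\min\{b_{l+1}^i,1/(t-t_{l+1})\}+\nu_l+\nu_{l+1}\big).\end{aligned}\tag{19}$$

Taking $t=t_{l+2}$ and using (11) proves the first assertion. Next,

$$N(t,T)=\sum_{h<l}\Phi(t,t_{h+2})\zeta_h+\Phi(t,t_{l+1})\eta_l+N(t,t_{l+1}).\tag{20}$$

Given $\mathcal G$, these terms are independent and centered. The sum over $h$ contributes at most $C\theta_T$ to $E|N^i(t,T)|^2$. By (18) and (19), the other two terms contribute at most $C(b_{l+1}^i+\theta_T)$. Lemma 7 now gives (17). For $t\le t_1$, use (18) directly. ∎

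### 5.2. Mean square consensus.

**Theorem 10.** *Assume* (A1)–(A3).

(i) *If* (C2) *and* (C3) *hold and $|a_\infty|<1$, then for each initial condition there is $x^*\in L^2$ such that*

$$\limsup_{t\to\infty}E|x_t^i-x^*|^2\le Ca_\infty^i,\qquad i\in\mathcal N.$$

*In particular,* (C1)–(C3) *imply mean square consensus.*

(ii) *If the noises are nondegenerate, mean square consensus holds if and only if* (C1)–(C3) *hold.*

*Proof.* (i) By (C3) and dominated convergence, $\Phi(t,T)x_T\to\xi_T1_n$ a.s. and in $L^2$, for some $\xi_T$. For large $T$, (2) and (17) give

$$\limsup_{t\to\infty}E|x_t^i-\xi_T|^2\le C(a_\infty^i+\theta_T).\tag{21}$$

By (C2), some root $r$ has $a_\infty^r=0$. Taking $i=r$ in (21) shows that $\xi_T$ is Cauchy in $L^2$, with a limit $x^*$ satisfying

$$E|\xi_T-x^*|^2\le C\theta_T.\tag{22}$$

Let $T\to\infty$ in (21).

(ii) For later use, we derive (C1)–(C3) from a weaker property: for every deterministic initial condition,

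$$E[|x_t-x^*1_n|^2\mid\mathcal G]\to0\quad\text{in probability}.\tag{23}$$

First, $E[x_t\mid\mathcal G]=\Phi(t,s)x_s$ when the algorithm starts from $x_s$. The largest entry of this vector is nonincreasing and the smallest is nondecreasing. By (23) their difference tends to zero in probability, hence a.s. This proves (C3).

Next, (1) and (23) imply that $\sum_{u=t}^{t+B-1}(a_u^i)^2\sigma_u^i\to0$ in probability. Every agent other than a leader has a neighbor at some time in each connected window. Since a window is connected with probability at least $\rho$, we get $a_\infty^i=0$. This proves (C1).

Condition (C2) is trivial if $|\mathcal R|=1$. Otherwise fix $i\in\mathcal R$ and $s$ with $|a_u|\le1/2$ for $u\ge s$, and let $W_l=[s+(l-1)B,s+lB)$. Row $i$ of $\Phi$ is supported on $\mathcal R$. So if $W_l\subset[s,t)$, some $j\in\mathcal R$ has $\Phi_{ij}(t,s+lB)\ge1/n$, and then $\Phi_{ij}(t,u+1)\ge2^{-B}/n$ for all $u\in W_l$. If $W_l$ is connected, $j$ has a neighbor at one of these times. By (3),

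$$E[|N^i(t,s)|^2\mid\mathcal G]\ge c\sum_{\substack{W_l\subset[s,t)\\W_l\text{ connected}}}\beta_l,\qquad\beta_l=\min_{u\in W_l}m_u^2.\tag{24}$$

The left side is bounded in probability by (23), while (4) holds with probability at least $\rho/2$. Hence $\sum_l\beta_l<\infty$. Finally, $|m_{t+1}-m_t|\le|a_{t+1}-a_t|$ is square summable by (A3), so (C2) follows. ∎

### 5.3. Strong consensus.

An agent with a slowly decreasing step size can have rare large excursions. To exclude them, we ask that it be able to follow neighbors whose states are held at zero. This is a pathwise noise condition of the type used by Kushner and Clark [14].

**(C4)** For each $i$ with $\sum_t(a_t^i)^2=\infty$, the solution of $z_{t+1}^i=(1-a_t^i)z_t^i+a_t^iv_t^i$, $z_0^i=0$, tends to zero a.s.

We need an auxiliary inequality. Its proof adapts the bisection method of Billingsley [2, section 10].

**Lemma 11.** *Let $A_l$ be deterministic stochastic matrices, and let $\zeta_l$ be independent centered vectors in $\mathbb R^n$. If $Y_0=0$ and $Y_{l+1}=A_lY_l+\zeta_l$, then $E\sup_l|Y_l|^2\le Cn\sum_lE|\zeta_l|^2$, with $C$ absolute.*

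*Proof.* The proof is given in the appendix. ∎

**Theorem 12.** *Assume* (A1)–(A3), *and suppose that $\rho=1$ or $|\hat a_t|=O(1/\log t)$ or $|a_t|=O(1/\log t)$.*

(i) *Under* (C1)–(C3), *strong consensus holds if and only if* (C4) *holds.*

(ii) *If the noises are i.i.d. with positive variance, strong consensus holds if and only if* (C1)–(C4) *hold.*

*Proof.* Steps 1–3 prove sufficiency, and Step 4 proves necessity.

*Step 1.* We show that a.s., for all large $l$,

$$\sum_{s=t_l}^{t-1}f_{ij}(t,s)\le C,\qquad t_l\le t\le t_{l+1}.\tag{25}$$

Both (9) and (15) hold for each realization of the weights. It therefore suffices to prove (7) without the expectation, for $b=b_l$ and $t_l\le s\le t\le t_{l+1}$. The derivations of (8) and (13) then apply with absolute values in place of $L^q$ norms.

If $\rho=1$, all windows are connected a.s., and Lemma 5 gives this pathwise bound. The bound is also trivial when $b_l^j|I_l|\le8$.

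In the remaining case $|I_l|>8$, and (11) gives $2\sqrt{\mu_{s_l}}\le2/(|I_l|-1)<b_l^j/2$. By (12), $b_l^j\le\min\{2|\hat a_{s_l}|,|a_{s_l}|\}\le C/\log t_{l+1}$. By (6) and the Borel–Cantelli lemma, a.s. for all large $s$, every run of $M\ge16\rho^{-2}\log s$ windows starting at $s$ satisfies (4) with equal $\beta_l$. Lemma 5 thus applies to every block of $\lceil H'/b_l^j\rceil$ windows in $I_l$, for a sufficiently large constant $H'\ge H$. This proves (25).

*Step 2.* For agents with square summable step sizes, define $z_t^i=-\sum_{u\ge t}a_u^iv_u^i$. Given $\mathcal G$, this series converges a.s. by Kolmogorov's theorem. Together with (C4), this gives $z_t\to0$ a.s.

Let $J$ be diagonal, with $J_{ii}=1$ for the agents in (C4) and $J_{ii}=0$ for the others. Then

$$D_uv_u=z_{u+1}-P_uz_u+D_u(J-L_u)z_u.$$

Substituting in (2) and telescoping, we obtain

$$N(t,s)=z_t-\Phi(t,s)z_s+\sum_{u=s}^{t-1}\Phi(t,u+1)D_u(J-L_u)z_u.$$

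By (25), for all large $l$,

$$R_l:=\max_{t_l\le t\le t_{l+1}}|N(t,t_l)|\le C\sup_{u\ge t_l}|z_u|,$$

so $R_l\to0$ a.s.

*Step 3.* Fix $h$. Set $Y_h=0$ and $Y_{l+1}=\Phi(t_{l+2},t_{l+1})Y_l+\zeta_l$ for $l\ge h$. The decomposition (20), started at $t_h$, gives

$$\sup_{t\ge t_h}|N(t,t_h)|\le\sup_{l\ge h}|Y_l|+2\sup_{l\ge h}R_l.$$

Apply Lemma 11 given $\mathcal G$, and then Lemma 9, to get $E\sup_l|Y_l|^2\le C\theta_{t_h}$. Now

$$\limsup_{t\to\infty}|x_t-x^*1_n|\le\sup_{t\ge t_h}|N(t,t_h)|+|\xi_{t_h}-x^*|.$$

By Step 2 and (22), the right side tends to zero in probability as $h\to\infty$. So the left side vanishes a.s.

*Step 4.* Suppose strong consensus holds. For an agent in (C4), the difference $d_t=x_t^i-x^*-z_t^i$ satisfies

$$d_{t+1}=(1-a_t^i)d_t+a_t^i\big[x_t^i-x^*-(L_tx_t)^i\big].$$

The bracket tends to zero and $\sum_ta_t^i=\infty$. Hence $d_t\to0$, which proves (C4).

Now let the noises be i.i.d. copies of a variable $w$ with positive variance. The Marcinkiewicz–Zygmund inequality [7] and Jensen's inequality give, for finite sums over distinct noises,

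$$E\Big|\sum c_uw_u\Big|\ge cE\Big(\sum c_u^2w_u^2\Big)^{1/2}\ge cE|w|\Big(\sum c_u^2\Big)^{1/2}.$$

Thus $\|S\|_2\le C\|S\|_1$ for every affine function $S$ of finitely many noises. By the Paley–Zygmund inequality, $P(|S|\ge c\|S\|_2)\ge c$. A sequence of such functions that is Cauchy in probability is therefore Cauchy in $L^2$. Applying this to $x_t^i$ for almost every realization of the weights gives (23), and hence (C1)–(C3). ∎

## 6. Explicit conditions and convergence rates.

### 6.1. Consensus without noise.

We now replace (C3) by a condition on the step sizes alone.

**(C3′)** $\sum_ta_t^i=\infty$ for all agents, except possibly for one agent in $\mathcal R$.

**Definition 13** (regular step sizes). *The step sizes are regular if, apart from that of a leader, they are positive, $a_{t+1}^i/a_t^i\to1$, and each ratio $a_t^i/a_t^j$ is eventually monotone.*

**Proposition 14.** *Under* (A2), *condition* (C3) *implies* (C3′). *The converse holds if $\limsup|a_t|<1$ and either*

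(a) *the graph is fixed, undirected, and connected, with weights $1/|\mathcal N_i|$, or*

(b) *the step sizes are regular.*

*Proof.* If $i$ has a summable step size, then $\Phi_{ii}(t,s)\ge2/3$ for all $t\ge s$ once $s$ is large. If a second agent $j$ also has one, then $\Phi_{ji}(t,s)\le1/3$. If $i\notin\mathcal R$, then $\Phi_{ji}(t,s)=0$ for $j\in\mathcal R$. Both cases contradict (C3).

For the converse, it suffices to prove consensus for $x_{t+1}=P_tx_t$ started at an arbitrary large time $s$.

(a) We use a limit point argument of the kind familiar from products of projections; compare [1]. Let $\Delta=\operatorname{diag}(|\mathcal N_i|)$. The graph Laplacian $\Delta L$ satisfies $0\le\Delta L\le2\Delta$. Hence the total potential $V_t=x_t^T\Delta Lx_t$ of [12] obeys

$$V_t-V_{t+1}\ge2\sum_i|\mathcal N_i|a_t^i(1-a_t^i)|(Lx_t)^i|^2\ge c\sum_ia_t^i|(Lx_t)^i|^2.\tag{26}$$

Let $\bar x$ be a limit point of the bounded sequence $x_t$. For all small $\epsilon$, the bound $|x_t-\bar x|\le\epsilon$ implies $|(Lx_t)^i|\ge|(L\bar x)^i|/2$ for every $i$. At such times, (26) gives

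$$|x_{t+1}-\bar x|\le|x_t-\bar x|+|D_tL\bar x|\le|x_t-\bar x|+C(V_t-V_{t+1}),$$

where $C$ depends on $\bar x$ but not on $\epsilon$. At some time, $|x_t-\bar x|+C(V_t-\lim_uV_u)<\epsilon$, and by induction this persists. Thus $x_t\to\bar x$.

By (26) and (C3′), $L\bar x$ has at most one nonzero entry. Since $1_n^T\Delta L=0$, we get $L\bar x=0$. So $\bar x$ is a multiple of $1_n$.

(b) Let $F\ne\emptyset$ omit a root, and suppose that its members have nonsummable step sizes. Put $b_l^j=\lambda a^j_{s+(l-1)B}$, with $\lambda>1$ close to 1. For large $s$ we have $b_l^j/2\le a_u^j\le b_l^j\le\bar a<1$ on the $l$th window. Absorbing the factor $a_u^j/b_l^j$ into the weights replaces $\kappa$ by $\kappa/2$ and leaves $P_u$ unchanged.

By regularity, some $k\in F$ satisfies $a_t^k=O(a_t^j)$ for all $j\in F$. Lemma 5 applies with $\beta_l=cb_l^k$. Group the windows into blocks with $H\le\sum\beta_l\le H+1$, and call a block successful if (4) holds on it. Each block is successful with conditional probability at least $\rho/2$, so infinitely many are successful a.s.

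If $|\mathcal R|\ge2$, choose $r\in\mathcal R$ with $a_t^r=O(a_t^j)$ for all $j\in\mathcal R$. By (C3′), we may take $F=\mathcal R\setminus\{r\}$. On a block $[s',t')$ we have $\sum a_u^r\le C$, so $\Phi_{rr}(u,s')\ge c_0>0$ for $s'\le u\le t'$. Comparison with the system in which the state of $r$ is held at $c_0$ gives

$$\Phi_{ir}(t',s')\ge c_0\big(1-|\Phi^F(t',s')|\big),\qquad i\in\mathcal R.$$

Each successful block therefore multiplies the spread of the root states by at most $1-c_0\delta/2$. So these states converge to a common limit $\xi$.

Finally, if $F=\mathcal N\setminus\mathcal R$ is nonempty, then $|\Phi^F(t,s')|\to0$ a.s. for each $s'$, and

$$|x_t-\xi1_n|\le\sup_{u\ge s',\,i\in\mathcal R}|x_u^i-\xi|+|\Phi^F(t,s')|\,|x_{s'}-\xi1_n|.$$

Let $t\to\infty$ and then $s'\to\infty$. ∎

**Theorem 15.** *Assume* (A1)–(A3) *and either* (a) *or* (b) *of Proposition* 14. *Then* (C1), (C2), *and* (C3′) *imply mean square consensus. For nondegenerate noises they are also necessary.*

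*Proof.* Combine Theorem 10 and Proposition 14. ∎

### 6.2. Power-law step sizes.

For a common step size $t^{-\gamma}$, the classical range is $1/2<\gamma\le1$. With individual exponents, the two endpoints constrain different agents. The moment condition in part (ii) below has scalar precedents in the strong law for delayed sums [6] and in stochastic approximation [16].

**Theorem 16.** *Assume* (A1)–(A2), *with $\mathcal R=\mathcal N$ and nondegenerate noises. Let $a_t^i=\alpha_i(t+1)^{-\gamma_i}$, where $\alpha_i\in(0,1]$ and $0\le\gamma_1\le\dots\le\gamma_n$.*

(i) *Mean square consensus holds if and only if*

$$\gamma_1>0,\qquad\gamma_{n-1}\le1,\qquad\gamma_n>1/2.\tag{27}$$

(ii) *If the noises are i.i.d. copies of $w$, strong consensus holds if and only if* (27) *holds and $E|w|^{1/\gamma_1}<\infty$.*

(iii) *If* (27) *holds and $\gamma_{n-1}<1$, then for all large $t$,*

$$c(t^{-\gamma_1}+t^{1-2\gamma_n})\le E|x_t-x^*1_n|^2\le C(t^{-\gamma_1}+t^{1-2\gamma_n}).$$

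*Proof.* The step sizes are regular and satisfy (A3) with $e_t=0$. So (i) follows from Theorem 15.

(ii) For sufficiency we verify (C4) for an agent $i$ with $\gamma=\gamma_i\le1/2$. Condition on $\mathcal G$ and fix $\epsilon>0$. Replace $w_t^{ik}$ by $w_t^{ik}1_{\{|w_t^{ik}|\le\epsilon/a_t^i\}}$ minus its mean. Since $E|w|^{1/\gamma}<\infty$, only finitely many truncations are active a.s., and the subtracted means tend to zero. Hence $z_t^i$ changes by $o(1)$.

The modified variable $\tilde z_t$ is a sum of independent centered terms bounded by $2\epsilon$. Its variance satisfies $U_{t+1}\le(1-a_t^i)U_t+Q(a_t^i)^2$, so $U_t=O(t^{-\gamma})$. Bennett's inequality gives

$$P(|\tilde z_t|>\lambda\mid\mathcal G)\le2\Big(\frac{eU_t}{2\epsilon\lambda}\Big)^{\lambda/(2\epsilon)}.$$

For $\lambda=4\epsilon/\gamma$ this is $O(t^{-2})$. Thus $\limsup|z_t^i|\le4\epsilon/\gamma$ a.s., and (C4) follows.

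Conversely, strong consensus implies (27) by Theorem 12 and Proposition 14. By (1), it also implies $a_t^1v_t^1\to0$ a.s. The second Borel–Cantelli lemma then gives $\sum_tP(|v_t^1|>1/a_t^1\mid\mathcal G)<\infty$ a.s. If $t$ is large and agent 1 has a neighbor, this probability is at least $\frac12P(|w|>2/(\kappa a_t^1))$, by Chebyshev's inequality for the remaining terms of $v_t^1$. Such times have positive lower density a.s. by (6). The lower bound is nonincreasing in $t$, so it is summable over all $t$. This means $E|w|^{1/\gamma_1}<\infty$.

(iii) Take $T=\lfloor t/2\rfloor$, so that $\theta_T=O(t^{-\gamma_1}+t^{1-2\gamma_n})$, and write

$$x_t-x^*1_n=\big[\Phi(t,T)x_T-\xi_T1_n\big]+N(t,T)+(\xi_T-x^*)1_n.$$

The last two terms are covered by (17) and (22). By the proof of Proposition 14(b), the first has norm at most $2|x_T|(1-c)^S$, where $S$ counts the successful blocks in $[T,t)$. There are at least $ct^{1-\gamma_{n-1}}$ blocks for large $t$, and $E[|x_T|^2\mid\mathcal G]=O(t)$. The second moment of this term is therefore $O(t\exp(-ct^{1-\gamma_{n-1}}))$. This proves the upper bound.

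For the lower bound, $E|x_{t'}^i-x_t^i|^2\ge E|N^i(t',t)|^2$ for $t'>t$. Take expectations in (24) and let $t'\to\infty$ to get $E|x^*-x_t^i|^2\ge ct^{1-2\gamma_n}$.

Also, if $c_1$ is small and $t-c_1t^{\gamma_1}\le u<t$, both $\Phi_{11}(t,u+1)$ and $\Phi_{22}(t,u+1)$ are at least $3/4$. The coefficient of $v_u^1$ in $x_t^1-x_t^2$ is then at least $a_u^1/2$. Summing over these $u$ gives

$$E|x_t^1-x_t^2|^2\ge\tfrac14\sum_u(a_u^1)^2E\sigma_u^1\ge ct^{-\gamma_1}.\qquad∎$$

## 7. Concluding remarks.

Under (A1)–(A3), the square summability needed for noisy consensus concerns only the smallest step size among the roots. For undirected graphs with the weights of [12], and for regular step sizes on switching digraphs, the resulting mean square criterion is fully explicit. In the other cases it retains the noise-free condition (C3).

The limit is in general not centered at the arithmetic mean of the initial states. We have not treated the delays and correlated noises of [9] or the growing connectivity intervals of [4]. Extending the criterion to those models, and to step sizes computed from the observations, remains open.

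## Appendix.

*Proof of Lemma 11.* By monotone convergence, we may consider finitely many square integrable $\zeta_l$. For an interval $I$ of indices, run the recursion over $I$ starting from zero. Let $S(I)$ be the norm of the final value, $M(I)$ the largest norm attained, and $\sigma(I)=\sum_{l\in I}E|\zeta_l|^2$. Each coordinate of the final value is a sum of independent centered terms bounded by the $|\zeta_l|$. Hence $ES(I)^2\le n\sigma(I)$.

Let $\Gamma$ be the least number, not smaller than $n$, such that $EM(I)^2\le\Gamma\sigma(I)$ for all $I$. It is finite because $M(I)\le\sum_{l\in I}|\zeta_l|$.

Split a nonempty $I$ into consecutive parts $I'$, $\{l\}$, $I''$ with $\sigma(I'),\sigma(I'')\le\sigma(I)/2$. Let $U(I)$ be the median of the three independent variables $S(I')$, $|\zeta_l|$, $M(I'')$. Stochastic matrices do not increase the maximum norm, so

$$\begin{aligned}M(I)&\le\max\{M(I'),\,S(I')+|\zeta_l|+M(I'')\}\\&\le\max\{M(I'),|\zeta_l|,M(I'')\}+2U(I).\end{aligned}$$

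The fourth power of the median of three nonnegative numbers is at most the sum of the pairwise products of their squares. By independence, $EU(I)^4\le3n\Gamma\sigma(I)^2$.

Repeat the splitting, and let $\mathcal D_d$ be the family of nonempty intervals at depth $d$. Then

$$M(I)\le\max_{l\in I}|\zeta_l|+2\sum_{d\ge0}\max_{I'\in\mathcal D_d}U(I').$$

The members of $\mathcal D_d$ are disjoint and have $\sigma(I')\le2^{-d}\sigma(I)$. Thus $\sum_{I'\in\mathcal D_d}\sigma(I')^2\le2^{-d}\sigma(I)^2$, and

$$\|M(I)\|_2\le\sigma(I)^{1/2}\Big[1+2(3n\Gamma)^{1/4}\sum_{d\ge0}2^{-d/4}\Big].$$

It follows that $\Gamma\le\max\{n,C\sqrt{n\Gamma}\}$, and so $\Gamma\le Cn$. ∎
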